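\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exact distribution-free tests for subspace dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalue tests for the signal dimension in principal component analysis (PCA), fourth order blind identification (FOBI) and sliced inverse regression (SIR) are justified only asymptotically, and so are their bootstrap versions. We show that all three can be made exact at no first-order cost. For every sample size we construct randomized tests whose rejection probability equals $\alpha$ under every null distribution, with the subspace unknown and without moment or eigenvalue conditions. The noise is assumed conditionally spherical in PCA and SIR, and Gaussian and independent of the signal in FOBI. In fixed dimension, the new tests agree with the classical ones with probability tending to one, both at null distributions satisfying standard moment and nondegeneracy conditions and at contiguous alternatives. In PCA this requires the signal eigenvalues to have multiplicities below the noise dimension, a restriction that no exact test can avoid. The construction is an existence proof, and we supplement it with explicit exact sign tests. One of these is consistent for the dimension of the non-Gaussian subspace against every alternative not carried by a hyperplane.
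\end{abstract}

\section{Introduction}

Linear dimension reduction keeps a few linear combinations of a $p$-variate observation $x$ as signal and discards the rest as noise. How many to keep must be learned from the data. \citet{NOT}, referred to as NOT below, treat this as a testing problem in semiparametric models
\[
x=Az+\mu,\qquad z=(z_1',z_2')',\qquad z_1\in\R^k,\quad z_2\in\R^r,\quad r=p-k,
\]
where $A$, $\mu$ and the distribution of $z$ are unknown. We consider three null hypotheses $H_{0k}$, each saying that the signal dimension is at most $k$.
\begin{itemize}
\item[(i)] In principal component analysis (PCA), $A$ is orthogonal and $z_2$ is spherical given $z_1$.
\item[(ii)] In fourth order blind identification (FOBI), $A$ is nonsingular and $z_2$ is standard normal and independent of $z_1$.
\item[(iii)] In sliced inverse regression (SIR) with response $y$, $A$ is nonsingular and $z_2$ is spherical given $(y,z_1)$.
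\end{itemize}
Models (i) and (ii) contain the PCA and FOBI models of NOT. Model (iii) contains the classical setting of elliptical predictors with $y$ depending on $x$ only through $z_1$. It differs from the SIR model of NOT, where $z_2$ is independent of $(y,z_1)$ but need not be spherical.

In each case NOT use a statistic $T_k$ formed from $r$ eigenvalues of one scatter matrix with respect to another. They observe that its limiting distribution ignores the estimation of the noise subspace, and they propose bootstrap strategies for small samples. These again use an estimated subspace and are not exact. For a $15$-variate $t_5$ distribution and $n=1000$, for instance, their covariance-based asymptotic and bootstrap PCA tests have null rejection rates between $0.13$ and $0.30$ at the nominal level $0.05$. If $A$ and $\mu$ were known, random rotations of $z_2$ would give an exact test. The question is whether exactness is possible when they are unknown, and what it costs.

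Our answer is that it is possible, and that it costs nothing to first order. In each of (i)--(iii) there are randomized tests with the following two properties.
\begin{itemize}
\item[(a)] The rejection probability equals $\alpha$ for every $n$ and every distribution in $H_{0k}$.
\item[(b)] At every regular null distribution, with $p$ fixed, the test agrees with the asymptotic test based on $T_k$ with probability tending to one.
\end{itemize}
We call a test satisfying (a) \emph{exact}. The \emph{asymptotic test} rejects when $nrT_k$ exceeds the $1-\alpha$ quantile of its true limiting distribution. Any version with a consistently estimated critical value is equivalent to it. Regularity consists of moment and eigenvalue conditions, listed in Sections \ref{sec:pca}--\ref{sec:sir}. Property (b) passes automatically to contiguous alternatives, so the local power is unchanged.

The starting point is elementary. Wherever the noise subspace lies, some reflection in it fixes $r-1$ vectors of our own choice. The signs of suitable determinants are therefore fair coins. The main step, Theorem~\ref{th:kernel}, assembles these single reflections into full rotation invariance of a vector statistic, while changing the statistic arbitrarily little.

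For PCA, earlier null distributions are limits in which the sample size, the dimension or the signal strength diverges; see \citet{And63}, \citet{Tyl83}, \citet{Sch06}, \citet{ST07} and \citet{Vir21}. The conditional tests of \citet{CTT} assume Gaussian noise of known variance. They are exact for a hypothesis that involves the sample singular vectors and approaches the rank hypothesis for strong signals. The tests of \citet{NOTV} for FOBI, and of \citet{Li91} and \citet{BC01} for SIR, are justified asymptotically. Exact tests with nuisance parameters, also called similar tests, were constructed in exponential families by \citet{Wij58} and \citet{Lin68}, and more recently for a product of two normal means by \citet{MC} and \citet{vG}. Those constructions are parametric. We have not found tests with properties (a) and (b) for models (i)--(iii) in the literature.

Several of our tools are borrowed. Randomization tests and their asymptotics go back at least to \citet{Hoe52}. Counting signs over independent blocks is also the basis of the intervals of \citet{KBW}. Artificial noise variables were used for order determination, in a different way, by \citet{LL21}. Our description of the non-Gaussian subspace is related to those of \citet{Bla06} and \citet{TV18}.

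Section~\ref{sec:gen} contains the general construction. Sections~\ref{sec:pca}, \ref{sec:fobi} and \ref{sec:sir} apply it to PCA, FOBI and SIR. The proofs are in the Appendix.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\sim$ for equality in distribution. The orthogonal and general linear groups are $O(p)$ and $GL(p)$, and
\[
K=\{\diag(I_k,O):O\in O(r)\},\qquad P_0=\diag(0,I_r).
\]
Integrals over $K$ use the Haar probability. Observations are independent and identically distributed, sample moments have the sample size as divisor, and $0<\alpha<1$.

\section{Reflections and exact tests}\label{sec:gen}

Let $G$ be $O(p)$ or $GL(p)$. The null hypothesis in this section is
\[
H_{0k}(G):\quad x=Az+\mu\ \text{ with } A\in G,\quad\text{and}\quad (y,Oz)\sim(y,z)\ \text{ for all }O\in K .
\]
The response $y$ may be absent. The statistics $D_b$, $s$ and $W$ below are invariant under translations of $x$.

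\subsection{Sign tests}

For vectors $a=(a_1,\dots,a_{r-1})$ in $\R^p$, let $G_a=\{g\in G: ga_i=a_i\text{ for all }i\}$. Split the sample into a pilot block $0$ and blocks $1,\dots,m$ of equal size, discarding any remainder. Let $D_b$ be a real statistic of block $b$, computed by a rule that may depend on the pilot. We call it an \emph{orientation statistic} if, for some $a$ determined by the pilot, transforming block $b$ by $g\in G_a$ multiplies $\sgn D_b$ by $\sgn\det g$.

\begin{lemma}\label{lem:refl}
For every $A\in G$ and every $a$, the group $AKA^{-1}\cap G_a$ contains a matrix of determinant $-1$. Hence, under $H_{0k}(G)$ and given the pilot, the signs of orientation statistics $D_1,\dots,D_m$ are independent and symmetric.
\end{lemma}

Replace zero signs by fair coins. The number of positive signs is then $\mathrm{Bin}(m,1/2)$ under $H_{0k}(G)$. The \emph{sign test} rejects when this number is large, with randomization at the critical value. It is exact.

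\subsection{From reflections to rotations}

To match $T_k$ we need a whole vector from each block, and not just a sign. Let $\mathcal W$ be a Euclidean space on which $G$ acts linearly and continuously, with $O(p)$ acting isometrically. Let $\mathcal S$ be a space of finite tuples of quadratic and linear forms on $\R^p$, with the Frobenius norm and the action $(gs)(v)=s(g^{-1}v)$.

We use statistics $s\in\mathcal S$ and $W\in\mathcal W$ that become $gs$ and $gW$ when the data are transformed by $g\in G$. Under $H_{0k}(G)$ the law of $(s,W)$ is then invariant under the unknown group $AKA^{-1}$. The \emph{anchor} $s$ locates the subspace, and $W$ carries the evidence against the null hypothesis.

Let $a_1,\dots,a_{r-1}$ be independent $N_p(0,I_p)$ vectors. Almost surely $K\cap G_a=\{I_p,R_a\}$, where $R_a=I_p-2uu'$ and $\pm u$ is uniform on the unit sphere of the last $r$ coordinates.

\begin{definition}
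A point $\theta\in\mathcal S$ is a regular anchor if it is fixed by $K$ and
\[
\{g\in G_a:g\theta=\theta\}=\{I_p,R_a\}\quad\text{almost surely.}
\]
If $G=GL(p)$, we also require the first form of $\theta$ to be $|v|^2$.
\end{definition}

\begin{theorem}\label{th:kernel}
Let $\Theta_0$ be a compact set of regular anchors and let $\epsilon>0$. Let $\tau:\mathcal W\to\mathcal W$ be continuous, compactly supported and commuting with $K$. There are $\delta>0$ and a Markov kernel from $\Theta_0\times\mathcal S\times\mathcal W$ to a bounded subset of $\mathcal W$ whose output $\wt W$ has the following properties.
\begin{itemize}
\item[(i)] Let $\theta\in\Theta_0$ be arbitrary. If the law of $(s,W)$ is invariant under $AKA^{-1}$ for some $A\in G$, then $O\wt W\sim\wt W$ for all $O\in K$.
\item[(ii)] For every fixed input $(\theta,s,W)$ with $|s-\theta|\le\delta$, we have $\E|\wt W-\tau(W)|^2\le\epsilon$.
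\end{itemize}
\end{theorem}

The kernel thus turns invariance under an unknown group into exact invariance under a known one. A poor guess $\theta$ can cost power, but not validity.

\subsection{The general test}

A \emph{design} consists of statistics $(s,W)$ as above, a set $\Theta$ of regular anchors that is relatively open in an affine subspace $\mathcal L\subset\mathcal S$, a standardizing matrix $\wh A\in G$ computed from a sample, and a linear map $\Lambda$ from $\mathcal W$ to a Euclidean space $\mathcal Y$. Put $\Pi w=w-\int_K Ow\,dO$. The tuning constants are a compact set $\Theta_0\subset\Theta$ and numbers $\epsilon,M>0$. We take
\[
\tau(w)=c(w)w,\qquad c(w)=\min\{1,(2-|w|/M)_+\}.
\]

\noindent{\bf Exact strategy:}
{\it
\begin{enumerate}
\item Form a pilot block, $m=\lfloor n/\nu\rfloor-2$ main blocks and a reserve block, each of size $\nu=\lfloor\sqrt n\rfloor$.
\item Compute $\wh A$ from the pilot, and transform the pilot and the main blocks by $\wh A^{-1}$. Let $\hat\theta$ be the orthogonal projection on $\mathcal L$ of the anchor of the transformed pilot.
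\item Draw $\wt W_b$, independently for the main blocks, from the kernel of Theorem~\ref{th:kernel} at $(\hat\theta,s_b,W_b)$. If $\hat\theta\notin\Theta_0$, put $\wt W_b=0$.
\item Compare $Q_n=|m^{-1/2}\sum_b\Lambda\Pi\wt W_b|^2$ with the conditional distribution of $Q_n^*=|m^{-1/2}\sum_b\Lambda\Pi O_b\wt W_b|^2$, where the $O_b$ are independent Haar elements of $K$. Reject for large $Q_n$, randomizing at ties, at the level $\alpha'$ given by $(1-\alpha')(1-\alpha/n)=1-\alpha$.
\item Split the reserve into $\lfloor\sqrt\nu\rfloor$ blocks and apply a sign test at level $\alpha/n$. Reject $H_{0k}$ if either test rejects.
\end{enumerate}}
If $n$ is too small to form the blocks, reject with probability $\alpha$.

For the asymptotics we allow a sequence of designs $j=1,2,\dots$ with a common $\mathcal Y$. They coincide in PCA and SIR. In FOBI they append increasing numbers of artificial variables to the data. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be classes of null distributions of $(y,z)$, with union $\mathcal F$. We write $Z$ for a sample of size $\nu$ from $(y,z)$, and $\psi_i,\zeta_i$ for values at the $i$th observation.
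\begin{itemize}
\item[(C1)] For each design there is a compact group $\mathcal V$ of orthogonal matrices commuting with $P_0$ and preserving $\mathcal L$ and $\Theta$. For $V\in\mathcal V$ we have $\Lambda V=J_V\Lambda$, where $J_V$ is orthogonal and continuous in $V$.
\item[(C2)] For design $j$ and $F\in\mathcal F_j$ there are $\theta\in\Theta$ and a centered function $\psi$ such that, as $\nu\to\infty$,
\[
s(Z)-\theta,\qquad W(Z)-\nu^{-1/2}\textstyle\sum_i\psi_i,\qquad \mathrm{dist}(\wh A^{-1}A,\mathcal V)
\]
tend to zero in probability, uniformly in $F\in\mathcal F_j$, $A$ and $\mu$. On $\mathcal F_j$, $\theta$ stays in a compact subset of $\Theta$ and $\E|\psi|^2$ is bounded.
\item[(C3)] For each $F\in\mathcal F$ there is a function $\zeta$, free of $j$, with $0<\E|\zeta|^2<\infty$ and $\E|\Lambda\Pi\psi-\zeta|^2\to0$ as $j\to\infty$.
\end{itemize}

\begin{theorem}\label{th:gen}
\begin{itemize}
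\item[(i)] The strategy is exact under $H_{0k}(G)$ for all tuning constants.
\item[(ii)] Under (C1)--(C3), $j$ and the tuning constants can be chosen as functions of $n$ alone so that the following holds for every $F\in\mathcal F$, $A$ and $\mu$. With probability tending to one, the strategy rejects if and only if $|n^{-1/2}\sum_{i=1}^n\zeta_i|^2$ exceeds the $1-\alpha$ quantile of its limiting distribution.
\item[(iii)] The power tends to one at every distribution for which the sign test has $\Prob(D_1>0)\to1$ as its block size grows.
\end{itemize}
\end{theorem}

\section{Exact tests for subspace dimension in PCA}\label{sec:pca}

\subsection{The model, null hypothesis and test statistic}

Here $H_{0k}=H_{0k}(O(p))$ and $r\ge2$. The statistic $T_k$ is the variance, with divisor $r$, of the $r$ smallest eigenvalues of the sample covariance matrix $\wh S_1$.

A null distribution is \emph{regular} if it has finite fourth moments and $\Cov(z)=\diag(\Sigma_1,dI_r)$ with $d>0$, where the eigenvalues of $\Sigma_1$ exceed $d$ and have multiplicities less than $r$. The last condition is automatic if $k<p/2$. It also appears in Theorem~1 of NOT, in connection with their statistic $V_k$.

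For a symmetric matrix $S$ with eigenvalues $d_1\ge\dots\ge d_p$, let
\[
\Delta(S)=\min_{1\le j\le k+1}(d_j-d_{j+r-1}).
\]
Thus $\Delta(S)>0$ precisely when all multiplicities are less than $r$.

\subsection{A sign test for dimension}

Let $\wh S$ be any symmetric matrix statistic that is translation invariant and orthogonally equivariant, such as a robust scatter matrix. Write $\wh S^{(b)}$ for its value in block $b$. Let $\wh S^{(0)}$ have eigenvalues $d_1\ge\dots\ge d_p$ and orthonormal eigenvectors $U=(u_1,\dots,u_p)$. Let $a_{[j]}$ be the sum of the $u_l$ with $l\equiv j\pmod{r-1}$, so that only $r-1$ distinct vectors occur. With $\eta=\Delta(\wh S^{(0)})/\pi$, put
\[
D_b=\det\big(U'(v_1,\dots,v_p)\big),\qquad v_j=\eta^2\big[(\wh S^{(b)}-d_jI_p)^2+\eta^2I_p\big]^{-1}a_{[j]},
\]
and $D_b=0$ if $\eta=0$.

\begin{theorem}\label{th:pcasign}
\begin{itemize}
\item[(i)] $D_b$ is an orientation statistic, so the sign test is exact.
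\item[(ii)] If $\Delta(S)>0$ and both $\wh S^{(0)}$ and $\wh S^{(b)}$ are within $\Delta(S)/24$ of $S$ in operator norm, then $D_b>0$.
\item[(iii)] Take $\wh S=\log\wh S_1$, or zero if $\wh S_1$ is singular, and $m=\lceil\log_2(1/\alpha)\rceil$. For $\beta>0$ there is $C=C(\alpha,\beta)$ such that the power at $N_p(\mu,\Sigma)$ is at least $1-\beta$ whenever $n\ge Cp$ and $\Delta(\log\Sigma)\ge C\sqrt{p/n}$.
\item[(iv)] There is $c=c(\beta)>0$ such that, for $2k+2\le p\le n$, every test of level $\alpha$ has power at most $\alpha+\beta$ at some $N_p(0,\Sigma)$ with $\Delta(\log\Sigma)\ge c\sqrt{p/n}$.
\end{itemize}
\end{theorem}

The constants depend neither on $p$ and $k$ nor on the strength of the signal.

\subsection{An exact version of the asymptotic test}

Let $\wh P$ be the eigenprojection of $\wh S_1$ for its $r$ smallest eigenvalues, and let $\bar d$ be their mean. The design is
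\[
s(v)=v'\wh S_1v,\qquad W=\sqrt\nu\,\wh P(\wh S_1-\bar dI_p)\wh P .
\]
The map $\Lambda$ is the identity and $\wh A$ is the matrix of ordered eigenvectors. The space $\mathcal L$ consists of the symmetric matrices $\diag(\Sigma_1,dI_r)$, and $\Theta$ of those satisfying the eigenvalue conditions above. The sign test uses $\wh S=\wh S_1$.

Here and in later sections, if a required inverse does not exist or $\wh P$ is not unique, we put $s=0$ and $W=0$. These events are invariant, so equivariance is preserved. An undefined $\wh A$ is replaced by the identity.

\begin{theorem}\label{th:pca}
With suitable tuning constants, the exact strategy for PCA
\begin{itemize}
\item[(i)] has rejection probability $\alpha$ for every $n$ and every distribution in $H_{0k}$;
\item[(ii)] agrees with the asymptotic test, with probability tending to one, at every regular null distribution and along every sequence contiguous to it;
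\item[(iii)] is consistent whenever $\E|x|^2<\infty$ and $\Delta(\Cov(x))>0$.
\end{itemize}
Conversely, a test with rejection probability $\alpha$ at all regular normal null distributions has rejection probability $\alpha$ at every nonsingular normal distribution with $\Delta(\Sigma)=0$. The multiplicity conditions in (ii) and (iii) therefore cannot be removed.
\end{theorem}

\section{Exact tests for subspace dimension in FOBI}\label{sec:fobi}

\subsection{The model, null hypothesis and test statistic}

Now $H_{0k}$, $0\le k<p$, states that $A$ is nonsingular and that $z_2\sim N_r(0,I_r)$ is independent of $z_1$. The non-Gaussian dimension $q$ is the least $k$ for which this holds, and $q=p$ if there is none.

Let $\hat\kappa$ be the fourth cumulant tensor of the empirical distribution and put $\wh C_{ef}=\sum_{i,j}(\wh S_1^{-1})_{ij}\hat\kappa_{ijef}$. Then $\wh C=\wh S_2-(p+2)\wh S_1$, where $\wh S_2$ is the scatter matrix of fourth moments. Let $\wh U$ contain the eigenvectors of $\wh S_1^{-1/2}\wh C\wh S_1^{-1/2}$, ordered by decreasing squared eigenvalue. The statistic $T_k$ is the mean of the last $r$ squared eigenvalues. The estimated noise projection is
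\begin{equation}\label{eq:P}
\wh P=\wh S_1^{1/2}\wh UP_0\wh U'\wh S_1^{-1/2}.
\end{equation}

A null distribution is \emph{regular} if $z$ can be standardized to $\E z=0$ and $\Cov(z)=I_p$, if $\E|z|^8<\infty$, and if $C_1=\E(|z_1|^2z_1z_1')-(k+2)I_k$ is nonsingular.

\subsection{A sign test for dimension}

Create an artificial response $y_i=x_i+\xi_i$ with independent $\xi_i\sim N_p(0,I_p)$. In each block, regress $x_i$ on $(1,y_i)$ by least squares among the cases with $|y_i|\le1$, and call the residuals $\hat e_i$. As part of the pilot, draw $t_1,\dots,t_{k+1}\in\R^p$ and $B\in\R^{(k+1)\times p}$ with independent standard normal entries. For blocks of size $\nu$, put
\[
\wh M^{(b)}=\frac1\nu\sum_{|y_i|\le1}\hat e_i\,\big(e^{t_1'y_i},\dots,e^{t_{k+1}'y_i}\big),\qquad D_b=\det(B\wh M^{(0)})\det(B\wh M^{(b)}),
\]
where the sum is taken within block $b$.

\begin{theorem}\label{th:fobisign}
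This sign test is exact under $H_{0k}$. If $q>k$ and the distribution of $x$ is not carried by a hyperplane, then $\Prob(D_1>0)\to1$ as $\nu\to\infty$.
\end{theorem}

No moments are needed. The test also detects non-Gaussian components of zero excess kurtosis, which leave the population FOBI eigenvalues at their Gaussian value.

\subsection{An exact version of the asymptotic test}

The statistic $T_k$ uses the normality of the noise, and not only its sphericity. To express normality as a rotation symmetry, design $j$ appends $l=k+j$ independent standard normal variables to each observation. Under $H_{0k}$ the augmented data satisfy $H_{0k}(GL(p+l))$, with noise dimension $r+l$. From the augmented data compute
\[
s(v)=\big(v'\wh S_1^{-1}v,\ v'\wh S_1^{-1}\wh C\wh S_1^{-1}v\big),\qquad W=\sqrt\nu\,(I\otimes I\otimes\wh P\otimes\wh P)\hat\kappa .
\]
The map $\Lambda$ contracts over the original variables only:
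\[
\Lambda W=\Big(\sum_{i\le p}W_{iief}\Big)_{k<e,f\le p}.
\]
We take $\wh A=\diag(\wh S_1^{1/2}\wh U,I_l)$, with the first block computed from the original variables. The space $\mathcal L$ consists of the pairs $(I,\diag(C_1,0))$ with $C_1$ symmetric of order $k$, and $\Theta$ of those with $C_1$ nonsingular.

\begin{theorem}\label{th:fobi}
With suitable tuning constants, the exact strategy for FOBI
\begin{itemize}
\item[(i)] has rejection probability $\alpha$ for every $n$ and every distribution with $q\le k$;
\item[(ii)] agrees with the asymptotic test, with probability tending to one, at every regular null distribution and along every sequence contiguous to it;
\item[(iii)] is consistent at every distribution with $q>k$ that is not carried by a hyperplane.
\end{itemize}
\end{theorem}

Let $\hat q$ be the first $k$ that is not rejected, and $\hat q=p$ if all are rejected. The event $\hat q>q$ requires the rejection of $H_{0q}$, so (i) and (iii) give the following.

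\begin{corollary}
For every distribution on $\R^p$ and every $n$, $\Prob(\hat q\le q)\ge1-\alpha$. If the distribution is not carried by a hyperplane and $q<p$, then $\Prob(\hat q=q)\to1-\alpha$.
\end{corollary}

\section{Exact tests for subspace dimension in SIR}\label{sec:sir}

\subsection{The model, null hypothesis and test statistic}

Here $H_{0k}=H_{0k}(GL(p))$ with a response $y$, and $r\ge1$. Fix slices $\mathbb S_1,\dots,\mathbb S_H$ with $H>k+1$, and denote their probabilities by $p_h$ and their relative frequencies by $f_h$. Let $\wh M$ be the $p\times H$ matrix with columns $\sqrt{f_h}(\bar x_h-\bar x)$, where $\bar x_h$ is the mean in slice $h$. An empty slice gives a zero column. Let $\wh U$ contain the eigenvectors of $\wh S_1^{-1/2}\wh M\wh M'\wh S_1^{-1/2}$, ordered by decreasing eigenvalue. The statistic $T_k$ is the mean of the last $r$ eigenvalues, and $\wh P$ is defined by \eqref{eq:P}.

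A null distribution is \emph{regular} if $z$ can be standardized to $\E z=0$ and $\Cov(z)=I_p$, if $\E|z|^4<\infty$, if the population version of $\wh M$ has rank $k$, and if $\E[|z_2|^2\I(y\in\mathbb S_h)]>0$ for all $h$. The noise variance may differ between slices.

\subsection{Exact tests for dimension}

For the sign test, let $U_1$ and $U_2$ contain the leading $k+1$ left and right singular vectors of the pilot matrix $\wh M^{(0)}$, and put $D_b=\det(U_1'\wh M^{(b)}U_2)$.

For the exact strategy, the design is
\[
s(v)=\big(v'\wh S_1^{-1}v,\ v'\wh S_1^{-1}\wh M\big),\qquad W=\sqrt\nu\,\wh P\wh M,\qquad \wh A=\wh S_1^{1/2}\wh U,
\]
and $\Lambda$ is the identity. The space $\mathcal L$ consists of the pairs $(I_p,B)$ with $P_0B=0$, and $\Theta$ of those with $B$ of rank $k$.

\begin{theorem}\label{th:sir}
The sign test is exact. With suitable tuning constants, the exact strategy for SIR
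\begin{itemize}
\item[(i)] has rejection probability $\alpha$ for every $n$ and every distribution in $H_{0k}$;
\item[(ii)] agrees with the asymptotic test, with probability tending to one, at every regular null distribution and along every sequence contiguous to it;
\item[(iii)] is consistent whenever $\E|x|<\infty$ and the population version of $\wh M$ has rank greater than $k$.
\end{itemize}
\end{theorem}

\section{Final remarks}

An unknown subspace and an unknown distribution do not stand in the way of exact inference on the dimension. At regular null distributions they also force no loss of local power relative to the usual tests. Exactness rests on equivariance alone, and Theorem~\ref{th:gen} applies to other pairs of scatter matrices once (C1)--(C3) are checked.

There are three limitations. First, the tests split the sample and are randomized. Second, the constants in Theorems~\ref{th:kernel} and \ref{th:gen} come from compactness arguments, and we give no rate for the agreement with $T_k$. The sign tests are simple to compute, but we do not claim that the exact strategy is practical, and we have not compared finite-sample powers numerically. Third, our argument does not cover SIR with independent but nonspherical noise. Whether properties (a) and (b) can hold together in that model remains open.

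\section{Appendix}

\subsection{Proofs for Section~\ref{sec:gen}}

{\bf Proof of Lemma~\ref{lem:refl}.}
The range of $P_0$ has dimension $r$, so it contains a unit vector $u$ orthogonal to the $r-1$ vectors $A^{-1}a_i$. The matrix $A(I_p-2uu')A^{-1}$ has the required properties. Up to a translation it preserves the law of a block, and it reverses the sign of $D_b$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:kernel}.}
For $0<\lambda<1/2$ put
\[
\rho_a(s)=\inf_{g\in G_a}|gs-\theta|,\qquad \Omega_a(s)=\{g\in G_a:|gs-\theta|<\lambda\}.
\]
Let $\Omega_a^+(s)$ be the part of $\Omega_a(s)$ with positive determinant.

\emph{Step 1: the sets $\Omega_a(s)$.}
The set $\Omega_a(s)$ is open and relatively compact in $G_a$. For $G=GL(p)$ this follows from the first form of $s$, with matrix $S$ say: the inequality $\|(g^{-1})'Sg^{-1}-I_p\|<1/2$ forces $S$ to be positive definite and bounds both $g$ and $g^{-1}$. If $\Omega_a(s)$ is nonempty, it therefore carries a normalized left Haar measure, which we call uniform. Since $R_a$ is an isometry fixing $\theta$,
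\begin{equation}\label{eq:omega}
R_a\Omega_a(s)=\Omega_a(s),\qquad \Omega_a(g_0s)=\Omega_a(s)g_0^{-1}\quad(g_0\in G_a).
\end{equation}
Both maps preserve uniform distributions, because a right translation multiplies left Haar measure by a constant. Almost all $G_a$ are conjugate to one fixed group by an orthogonal matrix depending measurably on $a$. The quantities below are thus jointly measurable.

Let $e_\lambda(\theta,a)$ be the supremum of $\|g-I_p\|$ over $g\in\Omega_a^+(s)$ and $|s-\theta|<\lambda$. Suppose that $\lambda_i\to0$ and $\theta_i\to\theta\in\Theta_0$. Any corresponding sequence $g_i$ has singular values tending to one. Each of its limit points lies in $G_a$, has positive determinant and fixes $\theta$. For almost every $a$ it therefore equals $I_p$, so $e_{\lambda_i}(\theta_i,a)\to0$ almost surely. By compactness of $\Theta_0$,
\begin{equation}\label{eq:shrink}
e_\lambda(\theta,a)\to0\ \text{ in probability as }\lambda\to0,\ \text{ uniformly in }\theta\in\Theta_0 .
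\end{equation}

\emph{Step 2: the case $r=1$.}
Here $G_a=G$ and $K=\{I_p,R_a\}$. Draw $g$ uniformly from $\Omega_a^+(s)$ and put $\wt W=\tau(gW)$, or $\wt W=0$ if the set is empty. If $\det g_0<0$, then $\Omega_a^+(g_0s)=R_a\Omega_a^+(s)g_0^{-1}$ by \eqref{eq:omega}. The output at $(g_0s,g_0W)$ is therefore distributed as $R_a$ times the output at $(s,W)$. Lemma~\ref{lem:refl} gives (i). Part (ii) follows from \eqref{eq:shrink} with $\delta=\lambda$ small, since $\tau(gW)\to\tau(W)$ uniformly in $W$ as $g\to I_p$. From now on $r\ge2$.

\emph{Step 3: decomposition into reflections.}
Let $\mathcal B\subset\mathcal W$ be the closed ball about zero of radius $b_0=1+\sup|\tau|$. Choose $0<\gamma\le1$ with $\gamma^2+4b_0^2\gamma\le\epsilon$, and $\eta>0$ with $2\eta\,\mathrm{vol}(\mathcal B)\le\gamma$. Let $\varphi$ be a continuous radial probability density supported in $\{|w|\le\gamma\}$. Define maps from $\mathcal W$ to the space $C(\mathcal B)$, with the supremum norm, by
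\[
f(W)=\varphi(\,\cdot-\tau(W)),\qquad \bar f(W)=\int_Kf(OW)\,dO .
\]
Both values are probability densities on $\mathcal B$, and $\bar f(W)$ is $K$-invariant.

Let $\mathcal Tf(W)=\frac12f(W)+\frac12\E_af(R_aW)$. This is a step of a random walk on $K$. The support of the step distribution contains the identity and generates $K$. Its convolution powers therefore converge weakly to Haar measure \citep{KI40}. The functions $O\mapsto f(OW)(w)$ are uniformly bounded and equicontinuous, so there is $L$ with $\sup_W\|\mathcal T^Lf(W)-\bar f(W)\|_\infty\le\eta/2$. Put $h=\sum_{i=0}^{L-1}\mathcal T^if$ and $h_a(W)=\frac12[h(W)-h(R_aW)]$. Then $\E_ah_a=f-\mathcal T^Lf$, and so
\begin{equation}\label{eq:dec}
\sup_W\big\|\E_ah_a(W)-f(W)+\bar f(W)\big\|_\infty\le\eta/2 .
\end{equation}
The map $h$ is continuous and constant outside a compact set. It is therefore bounded, by $c_0$ say, and $h(gW)\to h(W)$ uniformly in $W$ as $g\to I_p$.

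\emph{Step 4: a function with null mean exactly zero.}
Let $\chi$ equal $1$ on $[0,\lambda^2]$, equal $0$ on $[\lambda,\infty)$, and be linear in the logarithm of its argument in between. Let $\Psi_a(s,W)$ be the uniform average of $\sgn(\det g)\,h(gW)$ over $g\in\Omega_a(s)$, or zero if this set is empty. Put
\[
\Phi(s,W)=\E_a\big[\chi(\rho_a(s))\,\Psi_a(s,W)\big].
\]
For $g_0\in G_a$ we have $\rho_a(g_0s)=\rho_a(s)$ and, by \eqref{eq:omega},
\[
\Psi_a(g_0s,g_0W)=\sgn(\det g_0)\,\Psi_a(s,W).
\]
Suppose that the law of $(s,W)$ is invariant under some $AKA^{-1}$. By Lemma~\ref{lem:refl}, the bounded variable $\chi(\rho_a)\Psi_a$ is then symmetric for almost every fixed $a$. Fubini's theorem gives
\begin{equation}\label{eq:zero}
\E\,\Phi(s,W)=0 .
\end{equation}

\emph{Step 5: a uniform approximation.}
Write $\chi_0=\chi(|s-\theta|)$. We claim that, for $\lambda$ small enough,
\begin{equation}\label{eq:approx}
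\big\|\Phi(s,W)-\chi_0\,\E_ah_a(W)\big\|_\infty\le\eta/2\qquad\text{for all }\theta\in\Theta_0,\ s\in\mathcal S,\ W\in\mathcal W.
\end{equation}
The left side is at most
\begin{equation}\label{eq:two}
c_0\,\E_a|\chi(\rho_a(s))-\chi_0|+\chi_0\,\E_a\|\Psi_a(s,W)-h_a(W)\|_\infty .
\end{equation}

The second term vanishes unless $|s-\theta|<\lambda$. In that case \eqref{eq:omega} shows that $\Psi_a(s,W)$ is the uniform average of $h_a(gW)$ over $g\in\Omega^+_a(s)$. By \eqref{eq:shrink}, the second term tends to zero uniformly as $\lambda\to0$.

For the first term, note that $(gs)(a_1)=s(a_1)$ for $g\in G_a$. Hence
\[
\frac{|(s-\theta)(a_1)|}{1+|a_1|^2}\le\rho_a(s)\le|s-\theta| .
\]
Let $\omega(t)$ be the supremum of $\Prob\{|e(a_1)|\le t(1+|a_1|^2)\}$ over unit vectors $e\in\mathcal S$. The unit sphere is compact, and a nonzero polynomial vanishes only on a null set, so $\omega(t)\to0$ as $t\to0$. Outside an event of probability at most $\omega(t)$ we have $t|s-\theta|\le\rho_a(s)\le|s-\theta|$. The first term in \eqref{eq:two} is therefore at most
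\[
c_0\Big(\omega(t)+\frac{\log(1/t)}{\log(1/\lambda)}\Big).
\]
Choosing first $t$ and then $\lambda$ proves \eqref{eq:approx}.

\emph{Step 6: the kernel.}
By \eqref{eq:dec} and \eqref{eq:approx}, pointwise on $\mathcal B$,
\[
\chi_0f(W)\le\Phi(s,W)+\chi_0\bar f(W)+\eta\le\chi_0f(W)+2\eta .
\]
The middle expression, divided by $1+\gamma$, is thus a subprobability density on $\mathcal B$. Draw $\wt W$ from it, placing the missing mass at zero.

Under the assumption of (i), \eqref{eq:zero} shows that the law of $\wt W$ consists of an atom at zero and the density $(\E[\chi_0\bar f(W)]+\eta)/(1+\gamma)$ on $\mathcal B$. Both are $K$-invariant. For (ii) take $\delta=\lambda^2$. Then $\chi_0=1$, so $|\wt W-\tau(W)|\le\gamma$ with probability at least $1/(1+\gamma)$. Hence $\E|\wt W-\tau(W)|^2\le\gamma^2+4b_0^2\gamma\le\epsilon$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:gen}.}
(i) Given the pilot, the transformed main blocks satisfy $H_{0k}(G)$ with the matrix $\Gamma=\wh A^{-1}A$. By Theorem~\ref{th:kernel}, the law of $(\wt W_1,\dots,\wt W_m)$ is invariant under $K^m$. Given the orbit of this vector, $Q_n$ is distributed as $Q_n^*$, so step 4 rejects with probability $\alpha'$. Step 5 is independent of step 4 and rejects with probability $\alpha/n$.

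(ii) For design $j$, choose $M$ and $\epsilon$ so that $\E|\psi|^2\le M^2/j$ on $\mathcal F_j$ and $\|\Lambda\|^2\epsilon\le1/j$. Let $\Theta_0\subset\Theta$ be a compact neighborhood, in $\mathcal L$, of the closure of $\{V\theta:V\in\mathcal V,\ F\in\mathcal F_j\}$. Let $V$ be a measurably chosen point of $\mathcal V$ nearest to $\Gamma$. Write $L_b$ and $N_b$ for the sums of $\nu^{-1/2}\psi_i$ and $\nu^{-1/2}\zeta_i$ over block $b$.

By equivariance, $s_b=\Gamma s(Z_b)$ and $W_b=\Gamma W(Z_b)$. For fixed $j$, condition (C2) then shows that
\[
\hat\theta-V\theta,\qquad s_b-V\theta,\qquad \tau(W_b)-V\tau(L_b)
\]
tend to zero in probability, uniformly on $\mathcal F_j$. Both $\wt W_b$ and $\tau$ are bounded. By Theorem~\ref{th:kernel}(ii) there are $n_1<n_2<\cdots$ such that
\[
\E|\Lambda\Pi(\wt W_b-V\tau(L_b))|^2\le2/j\qquad\text{for }n\ge n_j,\ F\in\mathcal F_j .
\]
Use design $j$ for $n_j\le n<n_{j+1}$, and design $1$ for $n<n_1$.

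Now fix $F\in\mathcal F$. The matrix $V$ normalizes $K$ and so commutes with $\Pi$. Put $Y_b=J_V^{-1}\Lambda\Pi\wt W_b$. For large $n$,
\[
(\E|Y_b-N_b|^2)^{1/2}\le(2/j)^{1/2}+(\E|\Lambda\Pi\psi-\zeta|^2)^{1/2}+\big(\E[|N_b|^2\I(|L_b|>M)]\big)^{1/2}.
\]
The function $\zeta$ is centered by (C3). The variables $|N_b|^2$ are uniformly integrable in $\nu$, by the central limit theorem and the constancy of their means. Also $\Prob(|L_b|>M)\le1/j$. Hence $\E|Y_b-N_b|^2\to0$.

Given the pilot, the $Y_b-N_b$ are independent and identically distributed. They are exactly centered, because $\wt W_b$ is $K$-invariant. Thus $m^{-1/2}\sum_b(Y_b-N_b)\to0$ in $L^2$. Since $m\nu/n\to1$,
\[
Q_n=\Big|n^{-1/2}\sum_{i=1}^n\zeta_i\Big|^2+o_P(1).
\]

It remains to treat the critical value, for which we use the argument of \citet{Hoe52}. Let $Y_b^*=J_V^{-1}\Lambda\Pi O_b\wt W_b$, and define $Y_b^{**}$ in the same way with an independent Haar element. Given the pilot, these two vectors are uncorrelated and each has the law of $Y_b$. Moreover $\E(|Y_b-N_b|^2\mid\text{pilot})\to0$ in probability, and $N_b$ is independent of the pilot. The conditional covariances therefore converge to $\Cov(\zeta)$, and the Lindeberg condition holds, both in probability. It follows that $m^{-1/2}\sum_b(Y_b^*,Y_b^{**})$ converges in law to two independent $N(0,\Cov(\zeta))$ vectors.

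Let $F_\infty$ be the distribution function of the squared norm of such a vector. The randomization distribution function at $t$ has first moment tending to $F_\infty(t)$ and second moment tending to $F_\infty(t)^2$. It thus converges to $F_\infty(t)$ in probability. Since $F_\infty$ is continuous and strictly increasing on $[0,\infty)$, and $\alpha'\to\alpha$, the critical value converges to its $1-\alpha$ quantile. Step 5 rejects with probability tending to zero, and (ii) follows.

(iii) The sign test uses $m_1\asymp n^{1/4}$ signs, and the proportion of positive ones tends to one in probability. It rejects with probability tending to one, because $\Prob\{\mathrm{Bin}(m_1,1/2)\ge3m_1/4\}\le e^{-m_1/8}<\alpha/n$ for large $n$. \qed

\subsection{Proofs for Section~\ref{sec:pca}}

{\bf Proof of Theorem~\ref{th:pcasign}.}
(i) An orthogonal $g$ that fixes the $a_{[j]}$ maps every $v_j$ to $gv_j$.

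(ii) Work in the basis $U$, so that $\wh S^{(0)}=S_0=\diag(d_1,\dots,d_p)$. Put $E=\wh S^{(b)}-S_0$ and $\Delta_0=\Delta(S_0)$. Weyl's inequality gives $\Delta_0\ge11\Delta(S)/12$, so $\|E\|\le\Delta_0/11$.

For symmetric $X$, let $N(X)$ have columns $\eta(X-d_jI_p-\mathrm i\eta I_p)^{-1}a_{[j]}$. Then $D_b=\det\operatorname{Im}N(\wh S^{(b)})$, with the imaginary part taken entrywise. The $(l,j)$ entry of $N(S_0)$ is $\eta/(d_l-d_j-\mathrm i\eta)$ if $l\equiv j\pmod{r-1}$, and zero otherwise. Eigenvalues in one residue class are at least $\Delta_0$ apart, so
\[
\sum_{l\equiv j,\ l\ne j}\frac{\eta^2}{(d_l-d_j)^2}\le\frac2{\pi^2}\sum_{i\ge1}i^{-2}=\frac13 .
\]
Bounding the norm by row and column sums gives $\|\operatorname{Im}N(S_0)-I_p\|\le1/3$.

By the Hilbert inequality of \citet{MV74}, a matrix with zero diagonal and entries $1/(d_l-d_j)$, for $\Delta_0$-separated $d_j$, has norm at most $\pi/\Delta_0$. Also $|\eta/(t-\mathrm i\eta)-\eta/t|\le\eta^2/t^2$. Treating the diagonal separately, we get $\|N(S_0)\|\le1+1+1/3$.

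The resolvent identity, applied to each column, gives
\[
N(\wh S^{(b)})-N(S_0)=-\mathrm i\int_0^\infty e^{-\eta t}\,e^{-\mathrm it\wh S^{(b)}}E\,N(S_0)\,e^{\mathrm itS_0}\,dt .
\]
The norm of this matrix is at most $7\|E\|/(3\eta)\le7\pi/33<2/3$. Hence $\|\operatorname{Im}N(\wh S^{(b)})-I_p\|<1$ and $D_b>0$.

(iii) For a normal sample of size $\nu\ge2p$, let $e=\|\Sigma^{-1/2}\wh S_1\Sigma^{-1/2}-I_p\|$. Then $\E e\le C_0\sqrt{p/\nu}$ with an absolute constant $C_0$, by the Gaussian singular value bounds in \citet[Theorem II.13]{DS01}. If $e\le1/2$, then $(1-e)\Sigma\le\wh S_1\le(1+e)\Sigma$, and operator monotonicity of the logarithm gives $\|\log\wh S_1-\log\Sigma\|\le2e$. For large $C$, Markov's inequality and (ii) show that all $m$ signs are positive with probability at least $1-\beta$. The test then rejects, since $2^{-m}\le\alpha$.

(iv) This is the usual second moment argument; compare \citet{CMW}. Take $\Sigma_0=\diag(3I_k,I_r)$ and $\Sigma_v=\diag(3I_k,I_r+tvv')$, where $t=2c\sqrt{p/n}\le1/2$ and $v$ is uniform on $\{\pm r^{-1/2}\}^r$. Since $r\ge k+2$, we have $\Delta(\log\Sigma_v)=\log(1+t)\ge t/2$. With $w$ an independent copy of $v$, the mixture likelihood ratio has null second moment
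\[
\E\big(1-t^2(v'w)^2\big)^{-n/2}\le\E e^{nt^2(v'w)^2}\le(1-2nt^2/r)^{-1/2}\le(1-16c^2)^{-1/2}.
\]
The total variation distance is thus at most $\beta$ for small $c$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:pca}.}
An orthogonal $g\in G_a$ that fixes $\theta\in\Theta$ preserves each eigenspace of $\theta$ and fixes the projections of the $a_i$ on it. Almost surely these projections span every signal eigenspace and a hyperplane of the noise space. So $\theta$ is a regular anchor. Condition (C1) holds with $\mathcal V=O(k)\times O(r)$.

Let $\mathcal F_j$ consist of the regular null distributions with $\E z=0$, $\E|z|^4\le j$ and population anchor in the $j$th set of a compact exhaustion of $\Theta$. The statistics $s$, $\wh P$ and $\nu^{-1/2}W$ are smooth functions of the sample moments wherever the $k$th eigenvalue gap is positive. The population value of $\nu^{-1/2}W$ is zero. On $\mathcal F_j$ the population moments stay in a compact subset of the domain of smoothness, and the sample moments have variances uniformly of order $1/\nu$. Taylor's formula and Chebyshev's inequality give the first two limits in (C2), with $\psi$ the influence function. The third follows because $\Gamma=\wh A^{-1}A$ is orthogonal, $\Gamma\wh P(Z)\Gamma^{-1}=P_0$ and $\wh P(Z)\to P_0$.

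Since $(\Cov(z)-dI_p)P_0=0$, the variation of $\wh P$ does not enter $\psi$. As $W$ has trace zero,
\[
\psi=\diag\big(0,\ z_2z_2'-r^{-1}|z_2|^2I_r\big).
\]
This function is nonzero and $\Pi\psi=\psi$, so (C3) holds with $\zeta=\psi$. For the full sample, $nrT_k=|W|^2=|n^{-1/2}\sum_i\zeta_i|^2+o_P(1)$ with probability tending to one. Theorems~\ref{th:gen} and \ref{th:pcasign}(i)--(ii) now give (i)--(iii).

For the converse, fix $\mu$ and $U\in O(p)$. The rejection probability at $N_p(\mu,U\diag(d_1,\dots,d_k,dI_r)U')$ is real analytic in $(d_1,\dots,d_k,d)\in(0,\infty)^{k+1}$. It equals $\alpha$ on the open set $d_1>\dots>d_k>d$, and hence everywhere. This covers all $\Sigma$ with $\Delta(\Sigma)=0$.

Finally, suppose that a normal null distribution has a signal eigenvalue of multiplicity at least $r$. Add $n^{-1/2}E$ to the noise block of its covariance, with $E\ne0$ symmetric and of trace zero. Every exact test has power $\alpha$ along this contiguous sequence. The asymptotic test has a noncentral chi-squared limit \citep{Tyl83} and hence larger limiting power. \qed

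\subsection{Proofs for Section~\ref{sec:fobi}}

{\bf Proof of Theorem~\ref{th:fobisign}.}
Under $H_{0k}$ write $A=(A_1,A_2)$. Gaussian regression gives $z_2=C(A_2z_2+\xi)+e$, where $e$ is a centered nonsingular normal vector independent of $(z_1,y)$. Since $A_2z_2+\xi=y-\mu-A_1z_1$,
\[
x=(A_1-A_2CA_1)z_1+A_2e+\ell(y)
\]
with $\ell$ affine. The matrix $(A_1-A_2CA_1,A_2)$ is nonsingular, so $(y,x-\ell(y))$ satisfies $H_{0k}(GL(p))$. Subtracting $\ell(y)$ does not change the residuals.

Let $a$ be a basis of $\ker B$, which has dimension $r-1$. For $g\in G_a$ we have $Bg=g_1B$ with $\det g_1=\det g$. With the responses held fixed, $g$ maps $\wh M^{(b)}$ to $g\wh M^{(b)}$. Thus $D_b$ is an orientation statistic, and the test is exact.

Now let the distribution $F$ of $x$ be arbitrary but not carried by a hyperplane. On $\{|y|\le1\}$ we have $|x|\le1+|\xi|$, and $y$ has a positive density. The law of large numbers gives $\wh M^{(b)}\to(\beta(t_1),\dots,\beta(t_{k+1}))$, where
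\[
\beta(t)=\E\big[(\E(x\mid y)-\ell_0(y))\,e^{t'y}\,\I(|y|\le1)\big]
\]
and $\ell_0$ is the limiting least squares fit. Let $\mathcal N$ be the orthogonal complement of the span of all $\beta(t)$. We show below that
\begin{equation}\label{eq:q}
q\le p-\dim\mathcal N .
\end{equation}
If $q>k$, the $\beta(t)$ then span at least $k+1$ dimensions. The analytic function $\det\big(B(\beta(t_1),\dots,\beta(t_{k+1}))\big)$ is therefore not identically zero, and so it is nonzero almost surely. Since $D_1$ converges to its square, the theorem follows.

To prove \eqref{eq:q}, let $F^*(dx)\propto e^{-|x|^2/2}F(dx)$, with cumulant generating function $\mathcal K$. This function is analytic on $\R^p$, and $\E(x\mid y)=\nabla\mathcal K(y)$. If $u\in\mathcal N$, uniqueness of Laplace transforms shows that $u'\nabla\mathcal K$ is affine on the unit ball, and hence on $\R^p$.

The covariance of $F^*$ is nonsingular. Choose affine coordinates $(w_1,w_2)$, standardized under $F^*$, such that the linear parts of the components of $w_2$ span $\mathcal N$. In these coordinates the rows of the Hessian of $\mathcal K$ belonging to $w_2$ are constant and equal to $(0,I)$. So under $F^*$ the vector $w_2$ is standard normal and independent of $w_1$.

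Multiplying by $e^{|x|^2/2}$ shows that
\[
F(dw)=\exp\{-w_2'\Xi w_2/2+w_2'\ell_1(w_1)\}\,F_1(dw_1)\,dw_2
\]
for a symmetric $\Xi$, an affine $\ell_1$ and a nonzero $\sigma$-finite measure $F_1$. Since $F$ is finite, $\Xi$ is positive definite. Under $F$, the vector $w_2-\Xi^{-1}\ell_1(w_1)$ is thus $N(0,\Xi^{-1})$ and independent of $w_1$. This proves \eqref{eq:q}. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:fobi}.}
A matrix fixing $\theta\in\Theta$ is orthogonal and preserves the signal and noise spaces. There are now $r+l-1\ge k$ vectors $a_i$, whose projections almost surely span the signal space and a hyperplane of the noise space. So $\theta$ is regular. Condition (C1) holds for $\mathcal V=\{\diag(O_1,O_2,I_l):O_1\in O(k),\,O_2\in O(r)\}$, with $J_V$ the conjugation by $O_2$.

Let $\mathcal F_j$ consist of the regular null distributions with $\E|z|^8\le j$ and $\|C_1^{-1}\|\le j$. Every population cumulant $\kappa_{ijef}$ with a noise index is zero, so the population value of $\nu^{-1/2}W$ is zero. The first two limits in (C2) follow as in Theorem~\ref{th:pca}. The third follows from the identities
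\begin{equation}\label{eq:gamma}
\Gamma\wh S_1(Z)\Gamma'=I_p,\qquad \Gamma\wh P(Z)\Gamma^{-1}=P_0
\end{equation}
for $\Gamma=\wh A^{-1}A$, both taken in the original $p$ variables.

The statistic $W$ contains two factors $\wh P$, and either one annihilates $\kappa$ at the population value. The variation of $\wh P$ therefore does not enter $\psi$. For $e,f>k$, the entry $\psi_{ijef}$ is thus the influence function of $\hat\kappa_{ijef}$. In particular $\psi_{iief}=(z_i^2-1)(z_ez_f-\delta_{ef})$ for $i\le k$, while for $i>k$ it is the Hermite polynomial with leading term $z_i^2z_ez_f$. Hence $\zeta=\Lambda\psi$ is a nonzero polynomial in the original variables, it does not depend on $l$, and $\E(\zeta\mid z_1)=0$.

By equivariance $\psi(Oz)=O\psi(z)$ for $O\in K$, so
\[
\zeta-\Lambda\Pi\psi=\int_K\zeta(Oz)\,dO ,
\]
where $z$ is now the augmented vector. Let $\varrho$ be the norm of its $r+l$ noise coordinates. The integral replaces each monomial in $z_2$ of degree $d$ by its mean times $\varrho^d/\E\varrho^d$. This factor is independent of $z_1$ and tends to one in $L^2$ as $l\to\infty$. The integral thus tends to $\E(\zeta\mid z_1)=0$ in $L^2$, which is (C3).

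Finally, in the original variables $rT_k=|\wh P_U\wh S_1^{-1/2}\wh C\wh S_1^{-1/2}\wh P_U|^2$ with $\wh P_U=\wh UP_0\wh U'$. Because cumulants with a noise index vanish, neither $\wh P_U$ nor $\wh S_1$ contributes to the linearization. Hence $nrT_k=|n^{-1/2}\sum_i\zeta_i|^2+o_P(1)$. Theorems~\ref{th:gen} and \ref{th:fobisign} complete the proof. \qed

\subsection{Proofs for Section~\ref{sec:sir}}

{\bf Proof of Theorem~\ref{th:sir}.}
With $a$ a basis of $\ker U_1'$, the statistic $D_b$ is an orientation statistic, as in the proof of Theorem~\ref{th:fobisign}. The matrix $U_1'\wh M^{(0)}U_2$ is diagonal and contains the leading $k+1$ singular values of $\wh M^{(0)}$. Hence $D_b>0$ whenever $\|\wh M^{(b)}-\wh M^{(0)}\|$ is less than the smallest of them. Under the assumption of (iii) this has probability tending to one.

A matrix fixing $(I_p,B)\in\Theta$ is orthogonal and fixes the columns of $B$, so it lies in $K$. The anchor is therefore regular, and (C1) holds with $\mathcal V=O(k)\times O(r)$. Let $B$ now denote the population version of $\wh M$ for $z$. Let $\mathcal F_j$ consist of the regular null distributions with $\E|z|^4\le j$ for which all $p_h$ and all nonzero singular values of $B$ are at least $1/j$. Condition (C2) follows from Taylor's formula and \eqref{eq:gamma}, as before.

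Let $\wh P_*$ be the orthogonal projection on the complement of the leading $k$ right singular vectors of $\wh S_1^{-1/2}\wh M$. Its population value $P_*$ projects on $\ker B$. We have $W=\sqrt\nu\,\wh P\wh M\wh P_*$, $P_0B=0$ and $BP_*=0$. Only the variation of $\wh M$ therefore enters the influence function, and
\[
\psi=P_0z\,e(y)'P_*,\qquad e(y)_h=\frac{\I(y\in\mathbb S_h)-p_h}{\sqrt{p_h}} .
\]
The possible values of $e(y)$ span a space of dimension $H-1>k$, so $P_*$ does not annihilate all of them. Thus $\psi\ne0$. Clearly $\Pi\psi=\psi$, and (C3) holds with $\zeta=\psi$. For the full sample, $nrT_k=|\wh S_1^{-1/2}W|^2=|n^{-1/2}\sum_i\zeta_i|^2+o_P(1)$ with probability tending to one. Theorem~\ref{th:gen} applies. \qed

\end{document}
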